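# Sharp Sample Thresholds for Natural Actor-Critic with Pooled Scrambled Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic methods invert an estimated Fisher matrix. A recent proposal forms this estimate by Array-RQMC, which pools $T$ independently scrambled nets of $N$ points. With Monte Carlo sampling, order $K\log q$ samples make the estimate invertible, where $q$ is the number of policy parameters and $K$ bounds the leverage of the scores. In this paper, we determine what replaces this condition for base-2 digital nets, when the simulator is memoryless and $T$, the dimension $d$ and the quality parameter of the net are fixed. Under nested scrambling, order $Kq^{1/(2^T-1)}$ points per step suffice. For $d\ge 2^T$ this order is also necessary: below it, there are two-action problems with identity Fisher matrix whose pooled estimate is singular for every outcome of the scrambling. Under linear scrambling, the threshold is of order $Kq^{1/T}$ in every dimension. We also derive consequences for the Tikhonov-regularized natural gradient.

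## 1 Introduction

Policy-gradient methods improve a parameterized policy from simulated trajectories. The natural policy gradient (Amari, 1998; Kakade, 2001) multiplies the gradient by the inverse Fisher matrix, and natural actor-critic (NAC) methods (Peters et al., 2005) estimate both factors from the same samples. The samples must therefore give accurate averages and also detect every direction of parameter space.

Randomized quasi-Monte Carlo (RQMC) is designed for the first task. Its standard form applies nested scrambling (Owen, 1995) or linear scrambling (Matoušek, 1998) to a digital net. The resulting variance is at most a constant multiple of the Monte Carlo variance (Pan & Owen, 2021) and is often much smaller (Owen, 2026). RQMC has been used for policy gradients (Arnold et al., 2022). Array-RQMC extends it to Markov chains by drawing a fresh point set at each step (L'Ecuyer et al., 2008; Gerber & Chopin, 2015; Du et al., 2026).

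The paper *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling* (Anonymous, n.d.), which we call the aRNAC paper, combines Array-RQMC with NAC. Its Theorem 13 gives an error bound of order $(\log N)^{2d}/N^2+\epsilon^2$ for regularization parameter $\epsilon$. The leading constant depends on the numbers of states and actions. It also grows as $\epsilon\to0$, because an ill-conditioned Fisher estimate is controlled only by Chebyshev's inequality. For independent samples, matrix Chernoff bounds make that event exponentially unlikely, whatever the size of the state space (Tropp, 2012; Cohen et al., 2013). We ask how much of this improvement is available to Array-RQMC.

The closest results come from least-squares approximation. Quadratically many low-discrepancy points, up to logarithms, suffice for tensor-product polynomial spaces (Migliorati & Nobile, 2015). Aliasing forces essentially quadratic oversampling on a single rank-1 lattice (Byrenheid et al., 2017), which has motivated unions of lattices (Kämmerer, 2018). These works concern particular function spaces and do not give the threshold for a fixed number of scrambled nets.

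### 1.1 Our Contribution

We find the worst-case number of points per step at which the pooled Fisher matrix becomes invertible. We work with base-2 digital nets and a memoryless simulator, and our constants depend on $T$, $d$ and the quality parameter $t$.

| Sampling | Points per step | Necessity |
|---|---|---|
| Monte Carlo (known) | $O(K\log q)$ | |
| Nested scrambling | $Kq^{1/(2^T-1)}$ | for $d\ge2^T$ |
| Linear scrambling | $Kq^{1/T}$ | for every $d$ |

For $K=q$, the nested exponents are $2,\frac43,\frac87,\dots$ and the linear exponents are $2,\frac32,\frac43,\dots$. The case $T=1$ is the digital form of quadratic oversampling, and our contribution is the law for $T\ge2$. Two consequences follow. No fixed number of steps restores the Monte Carlo guarantee in all dimensions. Also, the scrambling analyzed in the aRNAC paper (nested) and the one used in its experiments (linear) have different thresholds.

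The nested lower bound comes from one explicit function that vanishes on all $T$ nets. The upper bound shows that each net squares the leverage of the directions that remain unresolved, much as the load is squared in multilevel hashing (Broder & Karlin, 1990). We then show what these results imply for regularization. None of our proofs uses the bounds of the aRNAC paper.

## 2 Background

Consider a finite Markov decision process (MDP) and a fixed policy $\pi_\theta$, with score $\psi=\nabla_\theta\log\pi_\theta$ and action-value function $Q$. With expectations under the discounted state-action distribution, let

$$G=\mathbb E[\psi\psi^\top],\qquad g=\mathbb E[\psi Q],\qquad w=G^{-1}g .$$

The natural gradient $w$ is the least-squares coefficient of $Q$ on $\psi$. As in Theorem 13 of the aRNAC paper, we take $Q$ to be known exactly.

Given sample averages $\widehat G$ and $\widehat g$, the regularized estimator is $\widehat w_\epsilon=(\widehat G+\epsilon I)^{-1}\widehat g$. It minimizes the sample mean of $(Q-\psi^\top v)^2$ plus $\epsilon\|v\|^2$, and it satisfies

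$$\widehat w_\epsilon-w=(\widehat G+\epsilon I)^{-1}(\xi-\epsilon w),\qquad \xi=\widehat g-\widehat Gw. \tag{1}$$

We use two published results. First, let $X_k$ be independent positive semidefinite $q\times q$ matrices with $\|X_k\|\le b$, and put $X=\sum_kX_k$. The matrix Chernoff inequality, and the matrix Bernstein inequality with variance at most $b\|\mathbb EX\|$ (Tropp, 2012), give

$$\mathbb P\big(\lambda_{\min}(X)\le\tfrac12\big)\le qe^{-1/(8b)}\quad\text{if }\mathbb EX=I, \tag{2}$$

$$\mathbb P\big(\|X\|^{1/2}>\|\mathbb EX\|^{1/2}+\sqrt{b\tau}\big)\le qe^{-\tau}\quad\text{for }\tau>0. \tag{3}$$

Second, multiplying the differences of a Hilbert-space martingale, including its initial value, by fixed signs increases its $L^p$ norm by a factor of at most $p-1$, for $p\ge2$ (Burkholder, 1988).

## 3 Natural Actor-Critic with Pooled Samples

Array-RQMC advances $N$ chains for $T$ steps. At step $j$, it distributes seeds $z_{1,j},\dots,z_{N,j}\in[0,1)^d$ among the chains, and each seed produces a new state-action pair.

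**Assumption 1.** The simulator is memoryless: the new pair depends only on the seed, and a uniform seed gives the discounted state-action distribution.

We may then write $\psi(z)$ and $Q(z)$. For every sorting rule, the pooled estimate is

$$\widehat G=\frac1T\sum_{j=1}^T\widehat G_j,\qquad \widehat G_j=\frac1N\sum_{i=1}^N\psi(z_{i,j})\psi(z_{i,j})^\top,$$

and similarly for $\widehat g$.

**Assumption 2.** There are at most $q$ parameters, $G\succ0$, and $\psi^\top G^{-1}\psi\le K$, where $q\le K\le N$. We write $\rho=K/N$.

**Remark 1.** The hypotheses of the aRNAC paper give the leverage bound $K=C_\psi^2/\lambda_{\min}$. If $\widehat Gv=0$, then $v^\top\psi$ vanishes at every sample. Hence $(v,0)$ is a left null vector of that paper's matrix $\widehat\Xi_N$, and its NAC system is singular too.

**Remark 2.** Assumption 1 only strengthens our lower bounds. The upper bounds in Theorems 6 and 7 extend to simulators with restarts. Suppose that the new pair is independent of the old one whenever the seed lies in a set $R$. Then $\widehat G$ dominates the pooled matrix of $\psi\mathbf 1_R$. The bounds apply with $G$ replaced by $\int_R\psi\psi^\top$, provided that $\psi\mathbf 1_R$ satisfies Assumption 2.

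Our examples are regression problems, which the next lemma turns into MDPs.

**Lemma 1.** *Let $\phi:[0,1)^d\to\mathbb R^q$ and $y:[0,1)^d\to\mathbb R$ be constant on the cells of a dyadic grid. There is a finite two-action MDP satisfying Assumption 1 in which $\psi\psi^\top=\phi\phi^\top$, $\psi Q=\phi y$ and $|Q|=|y|$.*

*Proof.* Take the cells as states. Draw the initial state and every later state uniformly, by reading the cell of the seed. For $a=\pm1$, set $\pi_\theta(a|s)\propto\exp(a\theta^\top\phi(s))$ and $r(s,a)=ay(s)$. At $\theta=0$ the value function is zero, $\psi=a\phi$ and $Q=ay$. $\square$

The action affects neither estimator, so it may be drawn from an unused digit, a further coordinate or an independent coin. We now record the standard Monte Carlo baseline.

**Lemma 2.** *Under Assumptions 1–2 with independent uniform seeds, $\widehat G\succeq G/2$ except with probability $qe^{-T/(8\rho)}$. If also $I\preceq G\preceq2I$, $|Q|\le1$ and $0<\epsilon\le1$, then*

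$$\mathbb E\|\widehat w_\epsilon-w\|^2\le16\rho+8\epsilon^2+4\epsilon^{-1}qe^{-T/(8\rho)}.$$

*Proof.* The first claim is (2) applied to $G^{-1/2}\psi$. We have $\|w\|\le1$ and $\mathbb E\|\xi\|^2\le2\rho$. When $\widehat G\succeq G/2$, equation (1) bounds the squared error by $8\|\xi\|^2+8\epsilon^2$. In all cases, comparing the objective at $\widehat w_\epsilon$ and at $0$ gives $\epsilon\|\widehat w_\epsilon\|^2\le1$, so the squared error is at most $4/\epsilon$. $\square$

## 4 The Fisher Matrix with Array-RQMC Sampling

### 4.1 Scrambled Digital Nets

We identify each coordinate of a point with its sequence of binary digits. A *$(t,m,d)$-net* has $N=2^m$ points, with exactly $2^t$ in each dyadic box of volume $2^t/N$. It is *digital* if its points are indexed by $\mathbb F_2^m$ and every digit is a linear function of the index.

A *scramble* maps the digits $x_1,x_2,\dots$ of one coordinate to

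$$z_k=x_k\oplus\beta(z_1,\dots,z_{k-1}).$$

In *nested scrambling*, the bits $\beta(u)$ are independent and fair over all binary words $u$. In *linear scrambling* (a left matrix scramble with a digital shift), $\beta$ is an independent uniform affine function on the words of each length. Both laws are invariant under inversion, so indexing $\beta$ by output digits agrees with the usual definitions. Every scramble permutes the words of each length and therefore preserves the net property.

**Assumption 3.** The seeds at each step form a scrambled digital $(t,m,d)$-net. The scrambles are independent across coordinates and steps.

Positive constants $c$ and $C$ depend only on $t,d,T$ unless indicated. Put $\Gamma=2^{t+d-1}$ and $\nu=N\,dz$. For one scrambled net, write

$$S(F)=\sum_iF(z_i)-\int F\,d\nu .$$

Part (a) below is the known gain bound (Pan & Owen, 2021). Part (b) follows by the classical square-function argument, which we include for completeness.

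**Lemma 3.** *Let $F$ be a bounded measurable function with values in a Euclidean space.*

*(a) For either scrambling, $\mathbb E\|S(F)\|^2\le\Gamma\|F\|_{L^2(\nu)}^2$.*

*(b) For nested scrambling and $p=2,4,8,\dots$,*

$$\big(\mathbb E\|S(F)\|^p\big)^{1/p}\le C_p\big(\|F\|_{L^2(\nu)}+\|F\|_{L^p(\nu)}\big).$$

*Proof.* For a word $u$, let $h_u(z)=\mathbf 1\{z\text{ starts with }u\}(-1)^{z_{|u|+1}}$. Add an index $*$ of length zero with $h_*=1$. For $\mathbf u=(u_1,\dots,u_d)$, let $h_{\mathbf u}$ be the tensor product, $B_{\mathbf u}$ its support, and $H_{\mathbf u}=\sum_ih_{\mathbf u}(z_i)$.

Each $z_i$ is uniform, so by density we may assume that $F-\int F\,dz$ is a finite sum $\sum F_{\mathbf u}h_{\mathbf u}$ over $\mathbf u\ne(*,\dots,*)$. Then $S(F)=\sum F_{\mathbf u}H_{\mathbf u}$.

If $\sum_k|u_k|\le m-t-d$, the net integrates $h_{\mathbf u}$ exactly and $H_{\mathbf u}=0$. Otherwise $B_{\mathbf u}$ contains at most $\Gamma$ points. With $f=\sum\|F_{\mathbf u}\|^2\mathbf 1_{B_{\mathbf u}}$, we obtain

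$$\sum_{\mathbf u}\|F_{\mathbf u}\|^2H_{\mathbf u}^2\le\Gamma\sum_if(z_i),\qquad \|f\|_{L^1(\nu)}\le\|F\|_{L^2(\nu)}^2. \tag{4}$$

If $u_k\ne*$, then $H_{\mathbf u}$ equals $(-1)^{\beta_k(u_k)}$ times a quantity determined by the other coordinates and the bits of shorter words. Under either scrambling, bits of equal-length words are pairwise independent given those of shorter words. Thus the $H_{\mathbf u}$ are orthogonal, and (4) proves (a).

Under nested scrambling, group the terms of $S(F)$ by $u_k$, with $*$ first and words in order of length. This gives a martingale. Apply Burkholder's inequality in each coordinate and in both directions. It shows that multiplying each term by signs $\prod_k\delta_k(u_k)$ changes the $L^p$ norm by a factor of at most $(p-1)^d$. Averaging over independent signs with Khintchine's inequality gives

$$\|S(F)\|_p\asymp\Big\|\Big(\sum\|F_{\mathbf u}\|^2H_{\mathbf u}^2\Big)^{1/2}\Big\|_p ,$$

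with constants depending only on $p$ and $d$. This equivalence holds for any scrambled point set. For a single point it gives $\|f\|_{L^{p/2}(\nu)}\le C_p\|F\|_{L^p(\nu)}^2$.

For $p\ge4$, use (4) and then the inductive hypothesis for $f$ with exponent $p/2$:

$$\|S(F)\|_p^2\le C_p\big(\|f\|_{L^1(\nu)}+\|f\|_{L^2(\nu)}+\|f\|_{L^{p/2}(\nu)}\big).$$

By Hölder's inequality, the middle norm is at most the larger of the other two. This proves (b). $\square$

When $G=I$, we write $\Delta_j=\widehat G_j-I$. Part (a) with $F=\psi\psi^\top v/N$ gives, for every fixed $v$,

$$\mathbb E\|\Delta_jv\|^2\le\Gamma\rho\|v\|^2. \tag{5}$$

### 4.2 Analysis of Nested Scrambling

We begin with the lower bound. It uses no randomness and so covers both scramblings.

**Theorem 4.** *Let $D=2^T\le d$, $q\le K\le N$ and $c_0=(2^{t+2}D^2)^{-D}$. If $c_0q\rho^{D-1}\ge1$, there is a two-action MDP satisfying Assumptions 1–2, with $G=I$, such that*

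$$\dim\ker\widehat G\ \ge\ \big\lfloor c_0\,q\,\rho^{2^T-1}\big\rfloor$$

*for all digital $(t,m,d)$-nets and all outcomes of the scrambles.*

*Proof.* Let $\ell=2^k$ lie in $[2^tD^2/\rho,\,2^{t+1}D^2/\rho)$, and set

$$B=\frac{DN}{\ell^D},\qquad n=\Big\lfloor\frac{q}{2^{t+2}D\ell^{D-1}}\Big\rfloor\ge\lfloor c_0q\rho^{D-1}\rfloor\ge1 .$$

Since $q\le\rho N<2^{t+1}BD\ell^{D-1}$, we have $n<B/2$. In particular, the power of two $B$ is an integer.

Cut the cube into $B$ equal slabs along the first coordinate. As $N/B=\ell^D/D\ge2^t$, each net puts exactly $\ell^D/D$ points in each slab. Cut each slab into $\ell^D$ cells, using the next $k$ digits of the first coordinate and the first $k$ digits of coordinates $2,\dots,D$. Index these $D$ coordinates by $\omega\in\{0,1\}^T$, so that a cell has a label $x=(x_\omega)\in(\mathbb F_2^k)^D$.

On each of the first $n$ slabs, take the features

$$\sqrt B\;\mathbf 1_{\rm slab}\;(-1)^{\sum_\omega\langle b_\omega,x_\omega\rangle},\qquad b\in(\mathbb F_2^k)^D\text{ with some }b_\omega=0 .$$

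They are orthonormal, and there are at most $D\ell^{D-1}$ per slab. Hence there are at most $q$ in total, and $\|\phi\|^2\le BD\ell^{D-1}=D^2N/\ell\le K$. Their span contains every function on such a slab that depends on at most $D-1$ of the $x_\omega$. By Lemma 1, it suffices to find, in each of these slabs, a nonzero function in the span that vanishes at all sample points.

Fix a slab. The $T$ nets occupy at most $T\ell^D/D<\ell^D$ of its cells, so some cell $x^*$ is empty.

The points that net $j$ puts in this slab all come from one slab of the unscrambled net. Their unscrambled labels therefore form an affine subspace $L_j$ of $(\mathbb F_2^k)^D$. The scramble acts on labels by a coordinatewise bijection $\sigma_j=(\sigma_{j,\omega})_\omega$, and $\sigma_j^{-1}x^*\notin L_j$.

Choose an affine form $\sum_\omega\lambda_{j,\omega}(x_\omega)$ that is $0$ on $L_j$ and $1$ at $\sigma_j^{-1}x^*$. Put $\chi_{j,\omega}=(-1)^{\lambda_{j,\omega}\circ\sigma_{j,\omega}^{-1}}$. Then $\prod_\omega\chi_{j,\omega}(x_\omega)$ equals $1$ on every cell occupied by net $j$ and equals $-1$ at $x^*$. Define

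$$f(x)=\prod_{j=1}^T\Big(\prod_{\omega:\,\omega_j=0}\chi_{j,\omega}(x_\omega)-\prod_{\omega:\,\omega_j=1}\chi_{j,\omega}(x_\omega)\Big). \tag{6}$$

The $j$th factor vanishes on net $j$, while $|f(x^*)|=2^T$.

Expanding (6) gives one term for each $e\in\{0,1\}^T$. That term involves $x_\omega$ only if $\omega_j=e_j$ for some $j$. It therefore omits the coordinate $\omega=(1-e_1,\dots,1-e_T)$. Thus $f$ lies in the span of the features. $\square$

The true Fisher matrix in this example is perfectly conditioned, so the singularity is caused entirely by the sampling. We next show that no example does better. To control the smallest eigenvalue as well as the rank, we first bound the largest eigenvalue.

**Lemma 5.** *Let $f$ take positive semidefinite $q\times q$ values, with $\|f\|\le1$ and $\|\int f\,d\nu\|\le1$. For any $(t,m,d)$-net under nested scrambling and $0<\delta\le\frac12$,*

$$\mathbb P\Big(\Big\|\sum_if(z_i)\Big\|>C\log^{3d}(qN/\delta)\Big)\le\delta .$$

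*Proof.* We use induction on $d$. For $d=0$ the function is constant and the sum is $\int f\,d\nu$.

Let $\Lambda=\log(qN/\delta)$. For a word $u$ with $|u|\le m-t$, let $f_u$ be the average of $f$ over last coordinates starting with $u$. Let $Y_u$ be the sum of $f_u$ over the points whose last coordinate starts with $u$.

Given the last scramble, these points project to a scrambled $(t,m-|u|,d-1)$-net. Moreover, $\|f_u\|\le1$ and $2^{m-|u|}\int f_u\preceq\int f\,d\nu$. By induction and a union bound over fewer than $2N$ words, with probability at least $1-\delta/2$,

$$\|Y_u\|\le b:=C\Lambda^{3d-3}\quad\text{for all }u .$$

We take $b\ge2^t$.

Now fix $k\le m-t$, and condition on the first $d-1$ scrambles and the bits $\beta_d(u)$ with $|u|<k$. For $|u|=k<m-t$, let $X_u=Y_{u0}+Y_{u1}$. For $|u|=k=m-t$, let $X_u$ be the sum of $f$ over the $2^t$ points of that strip. The $X_u$ are conditionally independent with means $Y_u$. In the first case $X_u\preceq2Y_u$, and in the second $\|X_u\|\le2^t$.

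Whenever all $\|Y_u\|\le b$ at level $k$, inequality (3) gives

$$\Big\|\sum_{|u|=k}X_u\Big\|^{1/2}\le\Big\|\sum_{|u|=k}Y_u\Big\|^{1/2}+\sqrt{2b\tau}$$

except with conditional probability $qe^{-\tau}$. Choose $\tau=\log(2q(m+1)/\delta)$ and chain the levels. With probability at least $1-\delta$,

$$\Big\|\sum_if(z_i)\Big\|^{1/2}\le\sqrt b+(m+1)\sqrt{2b\tau}\le C\Lambda^{3d/2}.\qquad\square$$

**Theorem 6.** *Under Assumptions 1–3 with nested scrambling, for every $d$ and $T$,*

$$\mathbb E\dim\ker\widehat G\le C\,q\,\rho^{2^T-1}.$$

*Moreover, except with probability $Cq\rho^{2^T-1}+1/N$,*

$$\widehat G\succeq c\,(\log2N)^{-3d(T-1)}\,G .$$

*Proof.* Replacing $\psi$ by $G^{-1/2}\psi$, we assume $G=I$. Set $\Pi_0=I$. Let $\Pi_j$ be the spectral projection of $\Pi_{j-1}\Delta_j\Pi_{j-1}$ for eigenvalues at most $-\frac12$. The ranges of these projections decrease, and $\Pi_j$ depends only on the first $j$ nets.

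If $\widehat Gv=0$, then $\Delta_jv=-v$ for all $j$, and induction gives $\Pi_jv=v$. Hence $\dim\ker\widehat G\le\operatorname{rank}\Pi_T$.

Define the remaining leverage $\kappa_j(z)=\|\Pi_j\psi(z)\|^2/N$. Then $\kappa_j\le\rho\le1$ and $\int\kappa_j\,d\nu=\operatorname{rank}\Pi_j$. We claim that, for $r=1,2,4,\dots$,

$$\mathbb E\int\kappa_j^{\,r}\,d\nu\le C_r\,\mathbb E\int\kappa_{j-1}^{\,2r}\,d\nu. \tag{7}$$

Condition on the first $j-1$ nets. Write $\kappa=\kappa_{j-1}$, $\varphi=\Pi_{j-1}\psi/\sqrt N$ and $W(x,z)=\langle\varphi(x),\varphi(z)\rangle^2$. Since $\int\varphi\varphi^\top d\nu=\Pi_{j-1}$,

$$\int W(x,z)\,\nu(dz)=\kappa(x),\qquad W(x,z)\le\kappa(x)\kappa(z)\le\kappa(x). \tag{8}$$

For $F_x(z)=\varphi(z)\langle\varphi(z),\varphi(x)\rangle$, we have $S(F_x)=\Pi_{j-1}\Delta_j\Pi_{j-1}\varphi(x)$. The definition of $\Pi_j$ therefore gives $\kappa_j(x)\le4\|S(F_x)\|^2$.

Also $\|F_x(z)\|^2=\kappa(z)W(x,z)$. Hölder's inequality with the identity in (8) bounds the first norm below, and the inequality in (8) bounds the second:

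$$\max\big\{\|F_x\|_{L^2(\nu)}^{2r},\ \|F_x\|_{L^{2r}(\nu)}^{2r}\big\}\le\kappa(x)^{r-1}\int\kappa(z)^rW(x,z)\,\nu(dz).$$

Apply Lemma 3(b) with $p=2r$ and integrate over $x$. The conditional expectation of $\int\kappa_j^r\,d\nu$ is at most

$$C_r\iint\kappa(x)^{r-1}\kappa(z)^r\,W(x,z)\,\nu(dx)\,\nu(dz).$$

We have $\kappa(x)^{r-1}\kappa(z)^r\le\kappa(x)^{2r-1}+\kappa(z)^{2r-1}$. By (8) and the symmetry of $W$, the double integral is at most $2\int\kappa^{2r}d\nu$. This proves (7).

Applying (7) $T$ times yields

$$\mathbb E\operatorname{rank}\Pi_T\le C\int\kappa_0^{2^T}d\nu\le Cq\rho^{2^T-1},$$

which proves the first assertion.

For the second, apply Lemma 5 to $\psi\psi^\top/N$ with $\delta=1/(2NT)$, and apply Markov's inequality to the rank. Outside an event of the stated probability, $\Pi_T=0$ and every $\|\widehat G_j\|$ is at most $L=C\log^{3d}(2N)$.

Fix $v$, and put $\eta^2=Tv^\top\widehat Gv$ and $e_j=\|(I-\Pi_j)v\|$. By the definition of $\Pi_j$,

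$$\|(\Pi_{j-1}-\Pi_j)v\|\le\sqrt2\,\|\widehat G_j^{1/2}\Pi_{j-1}v\|\le\sqrt2\,(\eta+\sqrt L\,e_{j-1}).$$

Thus $e_j\le(1+\sqrt{2L})e_{j-1}+\sqrt2\,\eta$, with $e_0=0$. It follows that $\|v\|=e_T\le\sqrt2\,T(1+\sqrt{2L})^{T-1}\eta$, which is the second assertion. $\square$

For $d\ge2^T$, Theorems 4 and 6 place the threshold at $N\asymp Kq^{1/(2^T-1)}$, with no logarithmic gap. Between $N=K$ and this threshold, they also determine the worst-case expected number of missing directions up to a constant.

### 4.3 Analysis of Linear Scrambling

The squaring in (7) relies on moments of order higher than two. Linear scrambling obeys the same variance bound, but the next theorem shows that it gains only one factor of $\rho$ per step.

**Theorem 7.** *Let Assumption 3 hold with linear scrambling, for any $d\ge1$.*

*(a) Under Assumptions 1–2, $\mathbb E\dim\ker\widehat G\le q(4\Gamma\rho)^T$. Moreover, $\widehat G\succeq G/(8T^2)$ except with probability $4q(4\Gamma\rho)^T$.*

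*(b) If $\max\{q,2^{t+1}\}\le K\le N$, there is a two-action MDP satisfying Assumptions 1–2, with $G=I$, such that*

$$\mathbb E\dim\ker\widehat G\ge cq\rho^T,\qquad \mathbb P(\widehat G\text{ is invertible})\le\frac1{cq\rho^T}.$$

*Proof.* (a) Assume $G=I$, and let $P_j$ be the spectral projection of $\widehat G_j$ for $[0,\frac12]$. By (5), $\mathbb E\|P_jv\|^2\le4\Gamma\rho\|v\|^2$. By independence, the product $A=P_T\cdots P_1$ satisfies $\mathbb E\|A\|_F^2\le q(4\Gamma\rho)^T$. It fixes every vector in $\ker\widehat G$, which proves the first claim.

If a unit vector $v$ has $v^\top\widehat Gv\le1/(8T^2)$, then

$$\|v-Av\|\le\sum_j\|(I-P_j)v\|\le\sum_j\big(2v^\top\widehat G_jv\big)^{1/2}\le\tfrac12 .$$

Hence $\|A\|_F^2\ge\frac14$, and Markov's inequality proves the second claim.

(b) Let $B$ be the power of two in $(K/2^{t+2},K/2^{t+1}]$, and put $n=\min\{q,B\}\ge q/2^{t+2}$. Cut the first coordinate into $B$ slabs, each containing $N/B$ points of each net.

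Choose $M\ge m$ so that, in each unscrambled net, every digit of the first coordinate is a linear function of its first $M$ digits. For Sobol points, $M=m$. Let $r=\lceil\log_2(n+1)\rceil$, let $\zeta(z)\in\mathbb F_2^r$ consist of digits $M+1,\dots,M+r$, and choose distinct nonzero $a_1,\dots,a_n\in\mathbb F_2^r$. The features

$$\phi_b(z)=\sqrt{2B}\;\mathbf 1\{z\in\text{slab }b,\ \langle a_b,\zeta(z)\rangle=0\},\qquad b=1,\dots,n,$$

are orthonormal and satisfy $\|\phi\|^2\le K$.

Condition on the scrambles of the first $M$ digits. On each net, every later scrambled digit is an affine function of the first $M$ scrambled digits, and it includes a fresh uniform affine summand. The components of $\zeta$ are therefore independent uniform affine functions. Consequently, the functions $\langle a_b,\zeta\rangle$ are uniform and pairwise independent.

The $M$-digit prefixes of the points in slab $b$ form an affine space with at most $N/B$ elements. A uniform affine function is identically $1$ on this space with probability at least $B/(2N)$. So feature $b$ vanishes on all $T$ nets with probability at least $(B/(2N))^T\ge(\rho/2^{t+3})^T$, and these events are pairwise independent.

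The number of vanishing features thus has conditional mean at least $cq\rho^T$ and conditional variance at most its mean. Chebyshev's inequality and Lemma 1 complete the proof. $\square$

### 4.4 Analysis of the Regularized Estimator

In Lemma 2, the coefficient of $1/\epsilon$ is exponentially small in $1/\rho$. In the range of Theorem 4, it can only be polynomially small for scrambled nets.

**Theorem 8.** *Assume the hypotheses of Theorem 4 and Assumption 3, with either scrambling. For each $\epsilon\in(0,1]$, there is a two-action MDP satisfying Assumptions 1–2, with $I\preceq G\preceq2I$ and $|Q|\le1$, such that*

$$\mathbb E\|\widehat w_\epsilon-w\|^2\ge\frac{c_0\,\rho^{2^T-1}}{32\,\epsilon}-\frac\epsilon2 .$$

*Proof.* Let $\widehat G^0$ be the pooled matrix in Theorem 4 and $P$ the projection onto its kernel. Since $\operatorname{tr}P\ge c_0q\rho^{D-1}/2$, some fixed basis vector $u$ has $\mathbb E\|Pu\|^2\ge c_0\rho^{D-1}/2$.

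The features in that example vanish where the first coordinate is at least $\frac12$. On this half of the cube, redefine $\phi=\sqrt{2\epsilon}\,u$ and set $y=1$. Elsewhere set $y=0$. Assumption 2 still holds because $K\ge2$. Exactly half of each net lies in this region, so

$$G=I+\epsilon uu^\top,\qquad\widehat G=\widehat G^0+\epsilon uu^\top,\qquad\widehat g=g=\sqrt{\epsilon/2}\;u .$$

With $R=(\widehat G^0+\epsilon I)^{-1}$, the Sherman–Morrison formula gives

$$\widehat w_\epsilon=\frac{\sqrt{\epsilon/2}\;Ru}{1+\epsilon u^\top Ru}.$$

The denominator is at most $2$, and $\|Ru\|\ge\|Pu\|/\epsilon$. Hence $\|\widehat w_\epsilon\|^2\ge\|Pu\|^2/(8\epsilon)$. The claim follows from $\|w\|^2\le\epsilon/2$ and $\|\widehat w_\epsilon-w\|^2\ge\frac12\|\widehat w_\epsilon\|^2-\|w\|^2$. $\square$

For example, let $\rho\asymp q^{-\alpha}$ with $0<\alpha<1/(2^T-1)$, and take $\epsilon=\rho^{2^T}$. As $q\to\infty$, the Array-RQMC error on these problems diverges, while the Monte Carlo error tends to zero. The last result shows that a well-chosen $\epsilon$ restores an error of order $\rho$ as soon as $T\ge2$, but not when $T=1$.

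**Theorem 9.** *Let Assumptions 1–3 hold with either scrambling, $G=I$ and $\mathbb E Q^2\le1$.*

*(a) If $T\ge2$ and $\epsilon=\sqrt{\Gamma\rho}$, then $\mathbb E\|\widehat w_\epsilon-w\|^2\le36\Gamma\rho$.*

*(b) If $T=1$ and $\epsilon=\rho^{1/4}$, then $\mathbb E\|\widehat w_\epsilon-w\|^2\le9\Gamma\sqrt\rho$.*

*(c) Let $T=1$, $6\sqrt N\le K\le N$ and $q=\lfloor K\rfloor$. Suppose the first two coordinates form a $(0,m,2)$-net, as they do for Sobol points. Then some such MDP has $\inf_{\epsilon>0}\|\widehat w_\epsilon-w\|^2\ge\sqrt\rho/64$ for every outcome of the scrambles.*

*Proof.* Write $R=(\widehat G+\epsilon I)^{-1}$, so that $\|R\widehat G\|\le1$ and $\|R\|\le1/\epsilon$. Since $w=\widehat Gw-(\widehat G-I)w$ and $\|w\|\le1$, inequality (5) bounds the root mean square of $\epsilon Rw$ by $\epsilon+\sqrt{\Gamma\rho}$. By Lemma 3(a), $\xi_j=\widehat g_j-\widehat G_jw$ satisfies $\mathbb E\|\xi_j\|^2\le\Gamma\rho$. Together with (1), these bounds prove (b).

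For (a), let $\bar G_j=I+\Delta_j/T\succeq I/2$ and $u_j=\bar G_j^{-1}\xi_j$. Then

$$\xi_j=\widehat Gu_j-\frac1T\sum_{k\ne j}\Delta_ku_j .$$

The vector $u_j$ is independent of each $\Delta_k$ with $k\ne j$, so (5) applies. The root mean square of $R\xi_j$ is therefore at most $2\sqrt{\Gamma\rho}\,(1+\sqrt{\Gamma\rho}/\epsilon)$. Averaging over $j$ and using (1) proves (a).

For (c), let $\ell$ be the power of two in $[2/\rho,4/\rho)$, so that $2\ell^2$ divides $N$. Cut the first coordinate into $\ell$ rows and the second into $N/\ell$ columns. Each cell contains one point. Let $e(z)=\pm1$ be the parity of the next digits of these two coordinates.

Before scrambling, the row and column determine the index linearly. The parity at the sample point is thus a row sign times a column sign. Scrambling preserves this form, so the point in cell $(k,l)$ has $e=\zeta_k\zeta'_l$ for some signs $\zeta_k,\zeta_l'$.

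Split the columns into groups of $2\ell$, each with $\ell$ *main* columns, one *side* column and $\ell-1$ *free* columns. Normalize the following orthogonal features:

- for each group and row, the indicator of its main and side cells;
- for each main column, $e$ times its indicator;
- the indicator of all free columns.

Then $\|\phi\|^2\le\max\{2N/\ell,4\}\le K$, so there are at most $K$ features. Set $y=0$ on main columns, $y=\sqrt\ell\,e$ on side columns and $y=1$ on free columns. We have $\mathbb Ey^2\le1$, and $y$ is orthogonal to all features but the last.

Within one group, write the fitted function as $\zeta_k\alpha_k+e\zeta_l'\alpha'_l$ on main cells and $\zeta_k\alpha_k$ on side cells. The regularized objective is strictly convex and symmetric in the $\alpha_k$ and in the $\alpha'_l$. Its minimizer therefore has $\alpha_k=\alpha$ and $\alpha'_l=\alpha'$. After division by $\ell^2/N$, the objective is

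$$(\alpha+\alpha')^2+\ell^{-1}(\alpha\pm\sqrt\ell)^2+\epsilon\big((1+\ell^{-1})\alpha^2+\alpha'^2\big).$$

Minimizing gives $\alpha'=-\alpha/(1+\epsilon)$ and $|\alpha|\ge\ell^{-1/2}/(\ell^{-1}+3\epsilon)$.

The row features cover at least half of the cube. The last feature covers at least a quarter, and its coefficient is shrunk by the factor $1/(1+\epsilon)$. Hence

$$\|\widehat w_\epsilon-w\|^2\ge\frac1{2\ell(\ell^{-1}+3\epsilon)^2}+\frac{\epsilon^2}{4(1+\epsilon)^2}.$$

The first term is at least $\ell^{-1/2}/32$ when $\epsilon\le\ell^{-1/4}$, and the second is at least $\ell^{-1/2}/16$ otherwise. Finally, $\ell<4/\rho$. $\square$

## 5 Examples

We report no simulations. The following figures come from the constructions above and indicate the sizes at which the effects appear.

**1. Nested scrambling:** Take $T=2$, $d=4$ and $\ell=2^{12}$, and use the construction of Theorem 4 with the whole cube as one slab. Then $q=K<2^{38}$, and $\widehat G$ is always singular at $N=2^{46}$. With the same number of independent samples, Lemma 2 gives a failure probability below $10^{-16}$. These sizes are far beyond practice, so the nested lower bound is a statement about exponents.

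**2. Linear scrambling:** Use the first Sobol coordinate in Theorem 7(b), with $T=2$, $q=2^{14}$, $K=2^{15}$ and $N=2^{18}$. The expected number of missed features is at least $16$, and $\widehat G$ is singular with probability at least $15/16$. With independent samples, this probability is at most $2^{14}e^{-16}<0.002$.

## 6 Conclusion

In this paper, we determined how far the conditioning step in the analysis of Array-RQMC natural actor-critic can be improved without reference to the size of the state space. For a memoryless simulator and base-2 digital nets, the threshold is $Kq^{1/T}$ under linear scrambling and $Kq^{1/(2^T-1)}$ under nested scrambling, where the latter is sharp for $d\ge2^T$. The results favor nested scrambling and at least two independent point sets. We have not determined the nested threshold for $d<2^T$, or whether the logarithmic factor in the eigenvalue bound of Theorem 6 can be removed.

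## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10, 1998.

Anonymous. Analysis of natural actor-critic with randomized low-discrepancy sampling. Manuscript, n.d.

S. Arnold, P. L'Ecuyer, L. Chen, Y. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. In *AISTATS*, 2022.

A. Broder and A. Karlin. Multilevel adaptive hashing. In *SODA*, 1990.

D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

G. Byrenheid, L. Kämmerer, T. Ullrich, and T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numerische Mathematik*, 136, 2017.

A. Cohen, M. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis-Hastings. arXiv:2610.36431, 2026.

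M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77, 2015.

S. Kakade. A natural policy gradient. In *NeurIPS*, 2001.

L. Kämmerer. Multiple rank-1 lattices as sampling schemes for multivariate trigonometric polynomials. *Journal of Fourier Analysis and Applications*, 24, 2018.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14, 1998.

G. Migliorati and F. Nobile. Analysis of discrete least squares on multivariate polynomial spaces with evaluations at low-discrepancy point sets. *Journal of Complexity*, 31, 2015.

A. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 1995.

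A. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.

Z. Pan and A. Owen. The nonzero gain coefficients of Sobol's sequences are always powers of two. arXiv:2106.10534, 2021.

J. Peters, S. Vijayakumar, and S. Schaal. Natural actor-critic. In *ECML*, 2005.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
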